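# Only the Worst-Off Workers Need to Be Close: Slack-Optimal Communication in Decentralized Group DRO

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the communication cost of decentralized group distributionally robust optimization (GDRO) when only some workers determine the robust solution. The *slack* of a worker is the amount by which its risk falls below the maximum risk at an optimal model. Let $A(\tau)$ be the set of workers with slack at most $\tau$. We show that the cost of reaching accuracy $\varepsilon$ is governed by

$$\kappa=\max_{\varepsilon\le\tau\le1}\frac{\operatorname{diam}(A(\tau))}{\tau},\qquad \chi=\max_{\varepsilon\le\tau\le1}\frac{\operatorname{st}(A(\tau))}{\tau},$$

where $\operatorname{diam}$ is the diameter in the network and $\operatorname{st}$ is the size of a minimum Steiner tree. One algorithm, which does not know the slacks and draws at most one sample per worker per round, uses $\tilde O(\varepsilon^{-2}+\kappa)$ rounds and $\tilde O(\chi)$ messages. We prove matching lower bounds for every graph and every slack vector with entries at most $1/2$. The round bound holds for randomized algorithms and the message bound for deterministic ones, in both cases even with a lightweight server. If local work and message length are free, the round complexity is $\Theta(\kappa)$, with no logarithmic factors.

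## 1 Introduction

In decentralized learning, $m$ workers train a common model by passing messages along the edges of a graph. Worker $i$ samples from a distribution $\mathcal P_i$ and has risk $R_i(\mathbf w)=\mathbb E_{\mathbf z\sim\mathcal P_i}[\ell(\mathbf w;\mathbf z)]$. GDRO protects every worker by solving

$$R^*=\min_{\mathbf w\in\mathcal W}\max_{i\in[m]}R_i(\mathbf w).\tag{1}$$

Bai et al. (2026) recently obtained per-worker guarantees for the convex version of (1). They treat a fully decentralized setting (Dec) and a semi-decentralized one (SemiDec), in which a server also exchanges scalars with the workers. Their methods run a consensus routine over the whole network at every update.

A maximum, however, is usually attained by few workers. Fix a minimizer $\mathbf w^*$ of (1) and define the slack $s_i=R^*-R_i(\mathbf w^*)$. We ask: *how much does the network cost if the poorly connected workers are not the worst-off ones?*

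Workers with large slack cannot simply be detected and dropped. Slack is defined at the single unknown point $\mathbf w^*$. Without strong convexity, a worker with large slack can have the largest risk at other near-optimal models.

Our method therefore never estimates $s$. It steers toward near-optimal models that leave a margin for the workers that are expensive to reach. A worker with a certified margin $\tau$ is consulted only $\tilde O(1/\tau)$ times in the next stage, where the accuracy is doubled and the margins are renewed.

The table compares the results. Here $\rho$ is the spectral gap of a gossip matrix and $\mathcal E$ is the edge set. The graph diameter satisfies $\Delta=O((\log m)/\sqrt\rho)$, and always

$$\Delta\le\kappa\le\Delta/\varepsilon,\qquad m-1\le\chi\le(m-1)/\varepsilon.$$

| | Rounds | Messages |
|---|---|---|
| Bai et al. (2026), accelerated gossip | $\tilde O(\varepsilon^{-2}/\sqrt\rho)$ | $\tilde O(\lvert\mathcal E\rvert\varepsilon^{-2}/\sqrt\rho)$ |
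| Theorem 2 | $\tilde O(\varepsilon^{-2}+\kappa)$ | $\tilde O(\chi)$ |
| Theorems 4 and 5 | $\Omega(\varepsilon^{-2}+\kappa)$ | $\Omega(\chi/\log m)$, deterministic |

We make three contributions.

- We give a modular procedure that certifies margins for all workers outside a cheap set, for any monotone notion of cost.
- Using diameter and Steiner size as costs, we attain both upper bounds at once, without knowing $s$, $R^*$, $\kappa$ or $\chi$.
- We show that these parameters are necessary graph by graph and slack vector by slack vector, in both Dec and SemiDec.

## 2 Related Work

**Decentralized and distributed GDRO.** Issaid et al. (2022) and Zecchin et al. (2023) solve regularized versions of (1), and Luo et al. (2026) find stationary points of decentralized finite-max problems. Lan and Zhang (2023) obtain the optimal $O(1/\varepsilon)$ rounds for structured nonsmooth risk-averse problems on a star. These rates do not depend on slack.

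**Communication complexity of convex optimization.** For averages of Lipschitz functions, the worst-case network cost is proportional to $1/\varepsilon$ (Arjevani and Shamir, 2015; Scaman et al., 2018; Lan et al., 2020). Our local routine is a form of the communication sliding of Lan et al. (2020). Our update (5) uses the mixture of delayed proximal terms of Zhang and Jaillet (2025), whose update rates are inputs to their method. Here the rates have to be learned. The proof of Theorem 3 uses nested projections, as in level methods (Lan, 2015). Our lower bounds adapt the hidden chain and the deterministic adversary of Woodworth and Srebro (2016).

**Instance-dependent GDRO.** Nguyen et al. (2024) reduce the sample complexity of centralized GDRO when few groups dominate at every model. Ras et al. (2024) identify the active components of smooth finite-max problems near a solution. Neither work involves a network. To our knowledge, no earlier bound for (1) depends on where the nearly active workers are located.

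## 3 Preliminaries

A model is $\varepsilon$-optimal if $\max_iR_i(\mathbf w)\le R^*+\varepsilon$. Throughout, $m\ge2$, $0<\varepsilon\le1/16$, norms are Euclidean, and $\mathbf w_0\in\mathcal W$ is a common starting point.

**Assumption 1.** The set $\mathcal W\subset\mathbb R^d$ is compact and convex, with diameter at most $1$.

**Assumption 2.** Each $R_i$ is convex. An oracle call by worker $i$ at $\mathbf w\in\mathcal W$ draws a fresh $\mathbf z\sim\mathcal P_i$. It returns $\ell(\mathbf w;\mathbf z)\in[0,1]$ and a vector $\nabla\ell(\mathbf w;\mathbf z)$ of norm at most $1$ whose mean lies in $\partial R_i(\mathbf w)$.

For diameter $D$ and gradient bound $G$, rescale $\mathcal W$ and divide the loss by $\max\{1,DG\}$. This multiplies $1/\varepsilon$, $\kappa$ and $\chi$ by that factor.

**Communication network.** The graph $\mathcal G=([m],\mathcal E)$ is connected, undirected and known to the workers. In one round, a worker makes at most one oracle call and may then send a message to each neighbor. A message holds $O(d+m)$ reals, as in the Dec method of Bai et al. (2026). Every transmission over an edge counts as one message.

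**Slack parameters.** For $S\subseteq[m]$, let $\operatorname{diam}(S)$ be the largest distance in $\mathcal G$ between two members of $S$. Let $\operatorname{st}(S)$ be the fewest edges in a connected subgraph containing $S$. Both vanish when $|S|\le1$. With $A(\tau)=\{i:s_i\le\tau\}$, define $\kappa$ and $\chi$ as in the abstract. Equivalently,

$$\kappa=\max_{i,j}\frac{\operatorname{dist}(i,j)}{\max\{s_i,s_j,\varepsilon\}}.$$

If (1) has several minimizers, our upper bounds hold for each choice of $\mathbf w^*$.

## 4 Slack-Adaptive Decentralized GDRO

The method runs in stages of accuracy $\delta=1/16,1/32,\dots$. A stage uses the scales $\mathcal T_\delta=\{\delta,2\delta,4\delta,\dots,1/16\}$ and a *profile* $\sigma\in\mathcal T_\delta^m$. We call $\sigma$ *safe* if some $\mathbf w\in\mathcal W$ satisfies

$$R_i(\mathbf w)+\sigma_i\le R^*+2\delta\quad\text{for all }i.\tag{2}$$

The algorithm need not know this $\mathbf w$. Only the workers in $S_\tau=\{i:\sigma_i\le\tau\}$ take part at scale $\tau$, although others may relay messages. Note that $S_{\delta/2}=\emptyset$.

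### 4.1 Error Decomposition

**Tracking a model from afar.** Suppose worker $i$ is shown models $\mathbf y_1,\dots,\mathbf y_K\in\mathcal W$, one per *epoch*. Before seeing $\mathbf y_k$, it must supply an affine function $a_k$, called a *cut*.

It uses the following *tracker* with batch size $n$. Start from $\mathbf y_0=\mathbf w_0$ and $\mathbf Z_0=\mathbf 0$. In epoch $k$, put $\mathbf c=\mathbf Z_{k-1}+\mathbf y_{k-1}$ and let $\mathbf x_1$ be the projection of $\mathbf c$ onto $\mathcal W$. For $r=1,\dots,n$, obtain $(\ell_r,\mathbf g_r)$ from the oracle at $\mathbf x_r$ and set

$$\mathbf x_{r+1}=\arg\min_{\mathbf x\in\mathcal W}\Big\{\langle\mathbf g_r,\mathbf x\rangle+\tfrac12\|\mathbf x-\mathbf c\|^2+\tfrac r4\|\mathbf x-\mathbf x_r\|^2\Big\}.$$

The cut, and the update made once $\mathbf y_k$ arrives, are

$$a_k(\mathbf w)=\frac1n\sum_{r=1}^n\big(\ell_r+\langle\mathbf g_r,\mathbf w-\mathbf x_r\rangle\big),\qquad \mathbf Z_k=\mathbf Z_{k-1}+\mathbf y_k-\frac1n\sum_{r=1}^n\mathbf x_r.$$

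**Lemma 1.** Let $\bar{\mathbf y}=K^{-1}\sum_k\mathbf y_k$ and $V=\sum_k\|\mathbf y_k-\mathbf y_{k-1}\|^2$. Let $M$ be the sum of $(R_i(\mathbf x_r)-\ell_r)/n$ over all oracle calls of all epochs. On every sample path,

$$K R_i(\bar{\mathbf y})\le\sum_{k=1}^Ka_k(\mathbf y_k)+V+M+\frac12+\frac{K(2+\ln n)}{n}.$$

The risk thus splits into cut values, model movement and noise. If the movement $V$ is logarithmic, then $\tilde O(1/\tau)$ epochs control the risk to within $\tau$.

**Creating margins.** Let $v$ be a target value. In epoch $k$ of scale $\tau$, we *excuse* a set $E_k\subseteq S_{\tau/2}$ and ask every other member of $S_\tau$ for the margin $\tau/2$. Suppressing the index $\tau$, define

$$\mu_{i,k}=\frac\tau2\mathbb 1[i\notin E_k],\qquad X_{i,k}=\sum_{l\le k}\big(a_{i,l}(\mathbf y_l)+\mu_{i,l}-v\big).$$

Let $\mathsf{cost}$ be a monotone set function with $\mathsf{cost}(\emptyset)=0$, and let $B\in(0,\infty]$ be a budget. We excuse the affordable set of largest dual weight:

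$$E_k\in\arg\max\Big\{\sum_{i\in E}e^{X_{i,k-1}}:\ E\subseteq S_{\tau/2},\ \mathsf{cost}(E)\le B\tau\Big\}.\tag{3}$$

Let $\bar E_\tau$ be the set of workers excused in more than half of the epochs. The other members of $S_\tau$ are asked for an average margin of at least $\tau/4$. Any two members of $\bar E_\tau$ were excused together at least once, which keeps $\bar E_\tau$ cheap for both of our costs.

### 4.2 Framework Design and Instantiation

Fix an integer $\Lambda$. A worker with the smallest $\sigma_i$ acts as coordinator, so it belongs to every nonempty $S_\tau$. It takes $N=\Lambda/\delta$ steps $\mathbf w_1,\dots,\mathbf w_N$, and we set $\mathbf w_t=\mathbf w_0$ for $t\le0$.

Scale $\tau$ groups the steps into $K_\tau=\Lambda/\tau$ epochs of length $p_\tau=\tau/\delta$. Its model $\mathbf y_k$ is the average of $\mathbf w_t$ over epoch $k$. At the start of that epoch, the scale supplies $\mathbf h_{\tau,k}=\nabla F_k(\mathbf y_{k-1})$, where

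$$F_k(\mathbf w)=\ln\Big(1+\frac1m\sum_{i\in S_\tau}\exp\big(X_{i,k-1}+a_{i,k}(\mathbf w)+\mu_{i,k}-v\big)\Big).\tag{4}$$

The coordinator combines the scales through

$$\mathbf w_t=\arg\min_{\mathbf w\in\mathcal W}\sum_{\tau\in\mathcal T_\delta}\frac1{p_\tau}\Big(\langle\mathbf h_{\tau,\lceil t/p_\tau\rceil},\mathbf w\rangle+\frac32\|\mathbf w-\mathbf w_{t-p_\tau}\|^2\Big).\tag{5}$$

**Algorithm 1: Probe$(v,\mathsf{cost},B)$, for the current $\delta$ and $\sigma$**

1. For every $\tau$, each $i\in S_\tau$ starts a tracker with batch size $K_\tau$.
2. For $t=1,\dots,N$, handle in a fixed order the scales at which an epoch $k$ begins:
   - Send $\mathbf y_{k-1}$ to $S_\tau$ and collect the numbers $X_{i,k-1}$.
   - Choose $E_k$ by (3) and send it to $S_\tau$.
   - Let the trackers compute their cuts, and aggregate $\mathbf h_{\tau,k}$.

   Then compute $\mathbf w_t$ by (5).
3. Broadcast $\bar{\mathbf w}=N^{-1}\sum_t\mathbf w_t$ and the sets $\bar E_\tau$.
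4. For every $\tau$, each $i\in S_\tau\setminus\bar E_\tau$ averages $K_\tau^2$ fresh losses at $\bar{\mathbf w}$. **Accept** if each such average is at most $v-5\tau/32$, and **reject** otherwise.

**Theorem 1.** Under Assumptions 1 and 2, let $J=|\mathcal T_\delta|$ and $L\ge1$, and suppose

$$\ln m+5J+2L+5+\ln\Lambda\le3\Lambda/64.\tag{6}$$

With probability at least $1-4mJe^{-L}$, both of the following hold.

(a) If Probe accepts, then $R_i(\bar{\mathbf w})\le v-\tau/8$ for all $\tau\in\mathcal T_\delta$ and all $i\notin\bar E_\tau$. In particular, $\max_iR_i(\bar{\mathbf w})\le v$.

(b) If $\sigma$ is safe, $v\ge R^*+\delta$, and $\mathsf{cost}(A(\tau))\le B\tau$ for all $\tau\in\mathcal T_\delta$, then Probe accepts.

The numbers of rounds and messages in one call are, respectively,

$$O\Big(\frac{\Lambda^2}{\delta^2}+\Delta+\Lambda\sum_\tau\frac{\operatorname{diam}(S_\tau)}\tau\Big),\qquad O\Big(m+\Lambda\sum_\tau\frac{\operatorname{st}(S_\tau)}\tau\Big).$$

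**Remark.** Part (a) needs no hypothesis on $v$ or $B$. This allows us to search for both.

We now take $\mathsf{cost}_1=\operatorname{diam}$ and $\mathsf{cost}_2=\operatorname{st}$.

**Algorithm 2: GDRO-Slack**

1. Set $\delta=1/16$, $\sigma_i=1/16$ for all $i$, $\underline v=0$, and $B_1=B_2=1$.
2. While Probe$(\underline v+2\delta,\mathsf{cost}_1,\infty)$ rejects, increase $\underline v$ by $\delta$.
3. For $j=1,2$: while Probe$(\underline v+3\delta,\mathsf{cost}_j,B_j)$ rejects, double $B_j$. Denote the accepted output by $\bar{\mathbf w}^j$ and $(\bar E^j_\tau)_\tau$.
4. If $3\delta\le\varepsilon$, every worker returns $\bar{\mathbf w}^1$.
5. Put $\pi_i=\max\{\tau:i\notin\bar E^1_\tau\cap\bar E^2_\tau\}$ and $\sigma_i=\max\{\delta/2,\pi_i/128\}$. Halve $\delta$ and return to step 2.

**Theorem 2.** Under Assumptions 1 and 2, let $\beta\in(0,1)$ and $\Lambda=\lceil C\ln(m/(\varepsilon\beta))\rceil$ for a sufficiently large universal constant $C$. With probability at least $1-\beta$, Algorithm 2 gives every worker the same $\varepsilon$-optimal model, using

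$$O\big(\Lambda^3(\varepsilon^{-2}+\kappa)\big)\text{ rounds}\qquad\text{and}\qquad O(\Lambda^4\chi)\text{ messages}.$$

**Corollary 1.** If every worker outside an unknown set $U$ has slack at least $\gamma>0$, Algorithm 2 uses

$$\tilde O\Big(\frac1{\varepsilon^2}+\frac{\operatorname{diam}(U)}\varepsilon+\frac\Delta\gamma\Big)\text{ rounds}\qquad\text{and}\qquad\tilde O\Big(\frac{\operatorname{st}(U)}\varepsilon+\frac m\gamma\Big)\text{ messages}.$$

This follows because $A(\tau)\subseteq U$ for $\tau<\gamma$. When only latency is charged, a different algorithm removes all logarithms.

**Theorem 3.** Under Assumptions 1 and 2, allow messages of any length and $\operatorname{poly}(m,T,1/\varepsilon,\log(1/\beta))$ oracle calls per round. There is a $T$-round algorithm that does not know $s$ and has the following guarantee. Whenever $T\ge384\kappa$, it gives every worker the same $\varepsilon$-optimal model with probability at least $1-\beta$.

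## 5 Lower Bounds

We allow a stronger model than Algorithm 2 uses. A *$(T,Q,b)$-algorithm* runs for at most $T$ rounds. In each round, a worker makes up to $Q$ adaptive oracle calls and may send arbitrary messages to its neighbors and to a server. The server then sends $b$ bits to each worker. Only worker-to-worker messages are counted. The case $b=0$ is Dec, and $b>0$ models SemiDec with finite-precision scalars.

Fix any connected $\mathcal G$, any $s\in[0,1/2]^m$ with $\min_is_i=0$, and any $T,Q,b$. Let $\mathcal I(s)$ be the set of instances on the ball of radius $1/2$ in $\mathbb R^d$ that satisfy Assumption 2 and have slack vector $s$ at some minimizer. The algorithm may know $s$. It *succeeds* if every worker outputs an $\varepsilon$-optimal model. Both theorems hold for all $d\ge\operatorname{poly}(m,T,b,\log Q,1/\varepsilon)$.

**Theorem 4.** If a randomized $(T,Q,b)$-algorithm succeeds with probability at least $2/3$ on every instance in $\mathcal I(s)$, then $T\ge\kappa/256$ and $QT=\Omega(\varepsilon^{-2})$.

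**Theorem 5.** If a deterministic $(T,Q,b)$-algorithm succeeds on every noiseless instance in $\mathcal I(s)$, then on one of them it sends at least $\chi/(768(1+\ln m))$ messages.

## 6 Discussion of Theoretical Guarantees

First, Theorems 3 and 4 place the latency cost of a graph and slack vector between $\kappa/256$ and $384\kappa$. Algorithm 2 uses no randomness beyond its samples, so both lower bounds apply to it. Thus a lightweight server cannot improve its guarantees by more than logarithmic factors in the respective algorithm classes.

Second, the location of the worst-off workers matters. On a ring, the bounds of Bai et al. (2026) are $\tilde O(m/\varepsilon^2)$ rounds and $\tilde O(m^2/\varepsilon^2)$ messages. Suppose two workers have zero slack and the rest have slack $1/2$.

- If the two are adjacent, then $\kappa$ and $\chi$ are $\Theta(m+1/\varepsilon)$.
- If they are antipodal, then both are $\Theta(m/\varepsilon)$.

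If instead $s_i\ge\operatorname{dist}(i_0,i)/m$ for some worker $i_0$ of the ring, then $\chi\le2m$. The message count then depends only logarithmically on the accuracy.

Third, the results have limits. The lower bounds are worst cases within $\mathcal I(s)$ and require high dimension. Our algorithms route over a known static graph instead of using a fixed gossip matrix. We do not charge for computation, and both (3) and the minimum Steiner tree problem are NP-hard in general. The constants are not tuned, and we report no experiments.

## 7 Conclusion

The communication cost of convex decentralized GDRO is set by the geometry of the nearly worst-off workers. Their diameter determines the rounds, their Steiner size determines the messages, and one algorithm adapts to both. The optimal message complexity of randomized algorithms remains open.

## A Analysis

### A.1 Useful Lemmas

We use Hoeffding's lemma: if $Y$ lies in an interval of length $c$, then $\mathbb Ee^Y\le e^{\mathbb EY+c^2/8}$. We also need three graph facts. The second is a simple form of the shallow-light trees of Khuller et al. (1995), and the third is the standard farthest-first bound.

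**Lemma 2.**

(a) Let $\bar E$ consist of the workers in more than half of the sets $E_1,\dots,E_K$. Then
$$\operatorname{diam}(\bar E)\le\max_k\operatorname{diam}(E_k),\qquad \operatorname{st}(\bar E)\le2(1+\log_2m)\max_k\operatorname{st}(E_k).$$

(b) For any $o\in S$, some tree in $\mathcal G$ rooted at $o$ contains $S$, has depth at most $2\operatorname{diam}(S)$, and has at most $5\operatorname{st}(S)$ edges.

(c) If $|S|\ge2$, there are $U\subseteq S$ and an integer $r\ge1$ such that distinct members of $U$ are at distance at least $r$ and $(|U|-1)r\ge\operatorname{st}(S)/(1+\ln m)$.

**Hard instances.** Take orthonormal vectors $\boldsymbol\theta_1,\dots,\boldsymbol\theta_K$ and sets of *owners* $O_1,\dots,O_K\subseteq[m]$. Put $\xi_0=1/(2\sqrt K)$, $\zeta=\xi_0/(4K)$, and $\xi_k=\langle\boldsymbol\theta_k,\mathbf w\rangle$ for $k\ge1$. Define

$$\psi_k(\mathbf w)=\frac{(\xi_{k-1}-\xi_k-\zeta)_+}{2\sqrt K},\qquad f_i=\sum_{k:\,i\in O_k}\psi_k,\qquad R_i=\frac12-s_i+f_i.$$

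The oracle returns $R_i$ and the sum of the gradients of its strictly positive terms $\psi_k$. Each $\boldsymbol\theta_k$ has a coefficient of size at most $1/(2\sqrt K)$ in that sum, so $f_i$ is $1/2$-Lipschitz.

All $f_i$ vanish at $\mathbf w^*=\xi_0\sum_k\boldsymbol\theta_k$, which has norm $1/2$. Hence $0\le f_i\le1/2$, $R^*=1/2$, and the instance lies in $\mathcal I(s)$. Moreover,

$$\xi_K\le\zeta\quad\Longrightarrow\quad\sum_k\psi_k(\mathbf w)\ge\frac{\xi_0-(K+1)\zeta}{2\sqrt K}\ge\frac1{8K}.\tag{7}$$

Give each worker a *progress* $\lambda_i$, starting at $0$ and updated by two rules.

- Whenever $\lambda_i<K$ and $i\in O_{\lambda_i+1}$, increase $\lambda_i$ by one immediately, repeating as long as possible.
- Label each worker-to-worker message with its sender's progress. At the end of a round, raise each worker's progress to the largest label it received, if that is higher.

In the *truncated run* of an algorithm, the oracle of worker $i$ omits all terms $\psi_k$ with $k>\lambda_i$.

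**Lemma 3.** Fix a deterministic $(T,Q,b)$-algorithm, and let $d\ge\operatorname{poly}(m,T,b,\log Q,K)$. For a uniformly random orthonormal family $(\boldsymbol\theta_k)$, the following holds with probability at least $1/2$, simultaneously for all choices of owners. The true run equals the truncated run, and every worker with final progress below $K$ outputs a point with $\xi_K\le\zeta$.

### A.2 The Proof of Theorem 1

**Part (a).** By Hoeffding's inequality, an average in step 4 misses $R_i(\bar{\mathbf w})$ by more than $\tau/32$ with probability at most $2e^{-\Lambda^2/512}$. This is at most $2e^{-L}$ by (6). Exclude these events, of which there are at most $mJ$.

Acceptance then gives $R_i(\bar{\mathbf w})\le v-\tau/8$ for $i\in S_\tau\setminus\bar E_\tau$. If $i\notin S_\tau$, apply this at the larger scale $\sigma_i$, where $i$ takes part and is never excused. The last claim of (a) follows from $\bar E_\delta=\emptyset$.

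**A comparator for (b).** Let $\mathbf u$ be the midpoint of $\mathbf w^*$ and a point satisfying (2), fixed before the call. By convexity,

$$R_i(\mathbf u)\le R^*+\delta-\tfrac12(\sigma_i+s_i)\le v-\tfrac12(\sigma_i+s_i).$$

The set $E^*=A(\tau)\cap S_{\tau/2}$ is feasible in (3). A worker in $S_\tau\setminus E^*$ has $s_i>\tau$ or $\sigma_i=\tau$. Therefore

$$R_i(\mathbf u)\le v-\frac\tau2\mathbb 1[i\notin E^*]\quad\text{for all }i\in S_\tau.\tag{8}$$

**The dual potential.** Fix a scale and write $K=K_\tau$. Define

$$\Psi_k=\ln\Big(1+\frac1m\sum_{i\in S_\tau}e^{X_{i,k}}\Big),\qquad D_{\tau,k}=F_k(\mathbf u)-\Psi_{k-1}.$$

Then $\Psi_k=F_k(\mathbf y_k)\ge0$ and $\Psi_0\le\ln2$. The Hessian of $F_k$ is a covariance matrix of vectors of norm at most $1$, so $F_k$ is convex and $1$-smooth. Expanding at $\mathbf y_{k-1}$ gives

$$\Psi_k-\Psi_{k-1}\le D_{\tau,k}+\langle\mathbf h_{\tau,k},\mathbf y_k-\mathbf u\rangle+\tfrac12\|\mathbf y_k-\mathbf y_{k-1}\|^2.\tag{9}$$

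Condition on everything before the oracle calls of this epoch. Put $q_i=e^{X_{i,k-1}}/(m+\sum_{j\in S_\tau}e^{X_{j,k-1}})$ and $q_0=1-\sum_{i\in S_\tau}q_i$. Then

$$e^{D_{\tau,k}}=q_0+\sum_{i\in S_\tau}q_i\,e^{a_{i,k}(\mathbf u)+\mu_{i,k}-v}.$$

The value $a_{i,k}(\mathbf u)$ averages $K$ terms in $[-1,2]$, each with conditional mean at most $R_i(\mathbf u)$. Repeated use of Hoeffding's lemma gives $\mathbb Ee^{a_{i,k}(\mathbf u)}\le e^{R_i(\mathbf u)+9/(8K)}$.

Let $\alpha$ and $\alpha'$ be the $q$-masses of $E^*\setminus E_k$ and $E_k\setminus E^*$. Rule (3) gives $\alpha\le\alpha'$, and hence $\alpha\le1/2$. By (8),

$$\begin{aligned}\mathbb Ee^{D_{\tau,k}}&\le e^{9/(8K)}\big(1+(e^{\tau/2}-1)\alpha-(1-e^{-\tau/2})\alpha'\big)\\&\le e^{9/(8K)}\cosh(\tau/2)\le e^{9/(8K)+\tau^2/8}.\end{aligned}$$

The epochs of all scales draw their samples in a fixed order, so these conditional bounds multiply. We have $\sum_\tau K_\tau\tau^2/8=\Lambda\sum_\tau\tau/8\le\Lambda/64$. By Markov's inequality, with probability at least $1-e^{-L}$,

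$$\sum_{\tau,k}D_{\tau,k}\le L+\tfrac98J+\Lambda/64.\tag{10}$$

**The primal steps.** Strong convexity of the objective in (5) gives

$$\begin{aligned}&\sum_\tau\frac1{p_\tau}\Big(\langle\mathbf h_{\tau,\lceil t/p_\tau\rceil},\mathbf w_t-\mathbf u\rangle+\frac32\|\mathbf w_t-\mathbf w_{t-p_\tau}\|^2\Big)\\&\qquad\le\sum_\tau\frac3{2p_\tau}\big(\|\mathbf u-\mathbf w_{t-p_\tau}\|^2-\|\mathbf u-\mathbf w_t\|^2\big).\end{aligned}$$

Summed over $t$, the right side telescopes to at most $3J/2$. Let $V_\tau$ be the movement $V$ at scale $\tau$. Jensen's inequality gives $V_\tau\le p_\tau^{-1}\sum_t\|\mathbf w_t-\mathbf w_{t-p_\tau}\|^2$. Thus

$$\sum_\tau\Big(\sum_k\langle\mathbf h_{\tau,k},\mathbf y_k-\mathbf u\rangle+\frac32V_\tau\Big)\le\frac32J.$$

Combining this with (9) and (10), we obtain

$$\sum_\tau(\Psi_{K_\tau}+V_\tau)\le\big(\ln2+\tfrac32+\tfrac98\big)J+L+\Lambda/64.\tag{11}$$

Every summand is nonnegative, so each obeys the same bound.

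**Conclusion of (b).** For one tracker, $M$ is a sum of $K^2$ martingale differences, each with range of length $1/K$. Hence $\mathbb Ee^M\le e^{1/8}$. With probability at least $1-mJe^{-L}$, all trackers have $M\le L+1/8$.

Let $\bar\mu_i=K^{-1}\sum_k\mu_{i,k}$. We have $X_{i,K}\le\Psi_K+\ln m$ and $K\le\Lambda2^{J+3}$. Lemma 1, (11) and (6) now give

$$\begin{aligned}K\big(R_i(\bar{\mathbf w})+\bar\mu_i-v\big)&\le X_{i,K}+V_\tau+L+\tfrac{21}8+\ln K\\&\le\ln m+5J+2L+5+\ln\Lambda+\Lambda/64\le\Lambda/16.\end{aligned}$$

For $i\in S_\tau\setminus\bar E_\tau$ we have $\bar\mu_i\ge\tau/4$, so $R_i(\bar{\mathbf w})\le v-3\tau/16$. Its validation average is then at most $v-5\tau/32$, and Probe accepts. The total failure probability is at most $(3mJ+1)e^{-L}\le4mJe^{-L}$.

**Cost.** An epoch of scale $\tau$ takes $K_\tau$ rounds of sampling and four passes over the tree of Lemma 2(b). The last pass adds up the numerator and denominator of $\nabla F_k$, so all messages hold $O(d+m)$ reals. Steps 3 and 4 take $O(\sum_\tau K_\tau^2)$ rounds of sampling and a constant number of passes over a breadth-first spanning tree. Membership in the sets $\bar E_\tau$ is sent as one integer per worker. Summing over epochs gives the stated bounds. ∎

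### A.3 The Proof of Theorem 2

Every stage has $\delta>\varepsilon/6$. Hence the number of stages, and each $J$, is at most $J_0=\log_2(1/\varepsilon)$. Set

$$P=\lceil20+9\log_2(m/\varepsilon)\rceil,\qquad L=\ln(4mJ_0P/\beta).$$

Condition (6) holds for large $C$. With probability at least $1-\beta$, Theorem 1(a) and (b) hold for the first $P$ calls. We work on this event and show below that no further calls occur.

We prove by induction that each stage starts with a safe profile, with $\underline v\le R^*$, and with

$$\operatorname{diam}(S_\tau)\le2^{12}\kappa\tau,\qquad\operatorname{st}(S_\tau)\le2^{13}(1+\log_2m)\chi\tau.\tag{12}$$

For $\tau\ge2^{-12}$, (12) is automatic because $\Delta\le\kappa$ and $m-1\le\chi$. The first profile is safe, with $\mathbf w^*$ as the point in (2).

**Step 2.** By Theorem 1(b), a rejection implies $\underline v+\delta<R^*$, so the increase preserves $\underline v\le R^*$. By Theorem 1(a), acceptance implies $R^*\le\underline v+2\delta$. The target $v$ in step 3 therefore lies in $[R^*+\delta,R^*+3\delta]$.

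Step 2 makes at most 17 calls in the first stage. Later stages start with $R^*\le\underline v+4\delta$, so it makes at most 5 calls in each.

**Step 3.** Since $\max\{\tau,\varepsilon\}\le6\tau$, we have $\operatorname{diam}(A(\tau))\le6\kappa\tau$ and $\operatorname{st}(A(\tau))\le6\chi\tau$. By Theorem 1(b), the budgets always satisfy $B_1\le12\kappa$ and $B_2\le12\chi$.

There are thus at most $2\log_2(12m/\varepsilon)$ rejections in step 3 over the whole run. The total number of calls is at most $12+7J_0+2\log_2(12m/\varepsilon)\le P$.

**Step 5.** The value $\pi_i$ is well defined because $\bar E^j_\delta=\emptyset$. Both $R_i(\bar{\mathbf w}^1)$ and $R_i(\bar{\mathbf w}^2)$ are at most $v$, and one of them is at most $v-\pi_i/8$. Hence $\mathbf w'=\frac1{16}\bar{\mathbf w}^1+\frac1{16}\bar{\mathbf w}^2+\frac78\mathbf w^*$ satisfies

$$R_i(\mathbf w')\le R^*+\tfrac38\delta-\pi_i/128.$$

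The new profile $\sigma'$ obeys $R_i(\mathbf w')+\sigma'_i\le R^*+\delta$, so it is safe at accuracy $\delta/2$.

Now let $\tau<2^{-12}$ be a scale of the next stage. If $\sigma'_i\le\tau$, then $\pi_i\le128\tau$, and so $i\in\bar E^1_{256\tau}\cap\bar E^2_{256\tau}$. Lemma 2(a) and the bounds on $B_1,B_2$ give (12), completing the induction.

The returned model has maximum risk at most $R^*+3\delta\le R^*+\varepsilon$. Substituting (12) into Theorem 1, and using $P,J,\log m=O(\Lambda)$, gives both cost bounds. ∎

### A.4 The Proof of Theorem 3

Let $H$ be the largest power of two not exceeding $T/4$, so that $H\ge48\kappa\ge48\Delta$. Let $h$ be the least power of two that is at least $1/\varepsilon$. We run the following procedure in parallel for every coordinator $o\in[m]$ and every $v\in\frac\varepsilon4\mathbb Z\cap[0,2]$.

**Schedule.** The coordinator takes $N=hH$ steps, $h$ per round. Its own epochs have length $p_o=1$. For $i\ne o$, the epoch length $p_i$ is $h$ times the least power of two exceeding $2\operatorname{dist}(o,i)$. Thus $p_i\le4h\operatorname{dist}(o,i)$.

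Worker $i$ runs two trackers, one on its odd epochs and one on its even epochs. Each has $K_i=N/(2p_i)$ epochs and is shown the coordinator's epoch averages. The cut for epoch $k$ then needs only the averages up to epoch $k-2$, and epoch $k-1$ is long enough for the round trip. The first two cuts are delivered in $\Delta$ preliminary rounds.

By the Azuma–Hoeffding inequality and a union bound, a polynomial batch size $n$ ensures the following with probability at least $1-\beta$. Every cut in every run satisfies

$$a_{i,k}(\mathbf w^*)\le R_i(\mathbf w^*)+\frac\varepsilon4,\qquad\frac{2+\ln n}n+\frac1n\sum_r\big(R_i(\mathbf x_r)-\ell_r\big)\le\frac\varepsilon4.$$

**Steps.** Let $\mathcal C_t$ consist of the points of $\mathcal W$ with $a_{i,k}(\mathbf w)\le v-3/(2K_i)$ for all workers $i$ and all their epochs $k$ begun by step $t$. The run aborts if $\mathcal C_t$ is empty. Otherwise $\mathbf w_t$ is the projection of $\mathbf w_0$ onto $\mathcal C_t$.

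**Surviving runs are accurate.** The sets $\mathcal C_t$ are nested. With $\mathbf w_t=\mathbf w_0$ for $t\le0$, every $t'\le t$ therefore satisfies

$$\|\mathbf w_t-\mathbf w_{t'}\|^2\le\|\mathbf w_t-\mathbf w_0\|^2-\|\mathbf w_{t'}-\mathbf w_0\|^2.$$

Take $t'=t-2p_i$ and apply Jensen's inequality within each epoch. The resulting sum telescopes, so every tracker has $V\le1$.

Each epoch average satisfies the constraint of its own epoch. Lemma 1 thus gives $R_i(\bar{\mathbf y})\le v+\varepsilon/4$ for both trackers of worker $i$. The average $\bar{\mathbf w}$ of all steps is the midpoint of these two points, so $\max_iR_i(\bar{\mathbf w})\le v+\varepsilon/4$.

**A good run survives.** Choose $o$ with $s_o=0$ and a grid value $v\in[R^*+\varepsilon/2,R^*+3\varepsilon/4]$. For $i\ne o$,

$$\frac3{2K_i}\le\frac{12\operatorname{dist}(o,i)}H\le\frac{\max\{s_i,\varepsilon\}}4\le s_i+\frac\varepsilon4.$$

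Also $3/(2K_o)=3/(hH)\le\varepsilon/4$. Hence $\mathbf w^*\in\mathcal C_t$ for all $t$.

Finally, the surviving triples $(v,o,\bar{\mathbf w})$ are flooded through the graph, and all workers select the lexicographically smallest pair $(v,o)$. Its model is $\varepsilon$-optimal. The number of rounds is at most $H+2\Delta\le T$. ∎

### A.5 The Proof of Theorem 4

Let $\tau$ attain the maximum defining $\kappa$, and suppose $T<\kappa/256$. Fix the random seed and consider the event of Lemma 3. In a hard instance, every $\varepsilon$-optimal point satisfies

$$f_i\le s_i+\varepsilon\le2\tau\quad\text{for all }i\in A(\tau).\tag{13}$$

**Case $\tau\le1/128$.** Put $K=\lfloor1/(64\tau)\rfloor$, so that $K-1\ge1/(192\tau)$. Choose $i_1,i_2\in A(\tau)$ at distance $r=\kappa\tau$. Let $i_1$ be the only owner of the odd terms and $i_2$ the only owner of the even terms.

By induction, progress $k$ first appears at the owner of $\psi_k$, after at least $(k-1)r$ rounds. The member of $\{i_1,i_2\}$ that does not own $\psi_K$ thus needs $Kr\ge\kappa/192>T$ rounds to reach progress $K$. By (7), its output has $f_{i_1}+f_{i_2}\ge1/(8K)\ge8\tau$, which violates (13).

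**Case $\tau>1/128$.** Put $K=1$ and $O_1=\{i_0\}$, where $s_{i_0}=0$. Some worker is at distance at least $\Delta/2\ge\kappa/256>T$ from $i_0$ and keeps progress $0$. By (7), its output has $f_{i_0}\ge1/8>\varepsilon$.

In both cases, for each seed the algorithm fails with probability at least $1/2$ over $(\boldsymbol\theta_k)$. By averaging, it fails with probability at least $1/2$ on some fixed instance. This contradiction proves $T\ge\kappa/256$.

**The statistical term.** Give a worker $i_0$ with $s_{i_0}=0$ the loss $\frac12+2\varepsilon+zw_1/2$, where $z\in\{-1,1\}$ has mean $\pm8\varepsilon$. Give every other worker the constant loss $\frac12-s_i$. Both instances lie in $\mathcal I(s)$, and an $\varepsilon$-optimal output determines the sign. The KL divergence between the two laws of $QT$ samples is $O(QT\varepsilon^2)$. Pinsker's inequality therefore forces $QT=\Omega(\varepsilon^{-2})$. ∎

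### A.6 The Proof of Theorem 5

Let $\tau$ attain the maximum defining $\chi$. After choosing $K$ below, fix vectors $(\boldsymbol\theta_k)$ for which the conclusion of Lemma 3 holds.

If $\tau>1/128$, use $K=1$ and $O_1=\{i_0\}$ as above. Every other worker must receive a message, and $m-1\ge\chi/128$.

Otherwise put $K=\lfloor1/(64\tau)\rfloor$. Apply Lemma 2(c) to $A(\tau)$, obtaining $U$ and $r$. Call the members of $U$ *terminals*, and put $h=\lfloor|U|/2\rfloor\ge1$.

**Choosing the owners.** Let $O_1=\{i_1\}$ for one terminal $i_1$. Simulate the truncated run, processing the receivers within each round in index order. Let $Y_k$ consist of the first $h$ terminals to reach progress at least $k$, and set $O_{k+1}=U\setminus Y_k$ for $k<K$.

The simulation needs to know whether a terminal lies in $O_{k+1}$ only once its progress is at least $k$. At that moment the answer is determined. At the end, complete any unfilled $Y_k$ arbitrarily. The simulation is then the truncated run of one fixed instance, and by Lemma 3 it is the true run.

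**Every worker reaches progress $K$.** Each term with $k\ge2$ is owned by at least half of $U$. By (13), an $\varepsilon$-optimal point satisfies

$$\sum_k\psi_k\le f_{i_1}+\frac2{|U|}\sum_{i\in U}f_i\le6\tau<\frac1{8K}.$$

The claim follows from (7) and Lemma 3.

**There are many jumps.** A terminal *jumps* in a round if received messages raise its progress. No worker can have progress above $k$ before $Y_k$ is full, because the first to do so must be a terminal outside $Y_k$ that has reached $k$. Members of $Y_k$ do not own $\psi_{k+1}$. Thus, for $2\le k\le K$, every member of $Y_k$ has a jump that ends at exactly $k$. This gives at least $(K-1)h$ distinct jumps.

**Each jump costs $r/2$ messages.** Consider a jump of terminal $i$, and take a received message with the largest label $l$. Non-terminals own nothing, so a non-terminal sender obtained progress $l$ from an earlier message labeled $l$. Tracing backward gives a walk of messages labeled $l$ that starts at a terminal. That terminal is not $i$, whose progress was below $l$. The walk therefore has length at least $r$.

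Charge its last $\lceil r/2\rceil$ messages to the jump. Their receivers are at distance less than $r/2$ from $i$, so different terminals charge different messages. Different jumps of the same terminal charge different labels. The number of messages is thus at least

$$\frac{(K-1)hr}2\ge\frac{(|U|-1)r}{768\,\tau}\ge\frac{\chi}{768(1+\ln m)}.\qquad∎$$

### A.7 The Proof of Lemma 1

Fix epoch $k$. Write $\mathbf y=\mathbf y_k$ and $\varphi(\mathbf x)=\frac12\|\mathbf x-\mathbf c\|^2$. The objective defining $\mathbf x_{r+1}$ is $(1+r/2)$-strongly convex, and

$$\langle\mathbf g_r,\mathbf x_r-\mathbf x_{r+1}\rangle\le\frac1r+\frac r4\|\mathbf x_r-\mathbf x_{r+1}\|^2.$$

Together these give

$$\langle\mathbf g_r,\mathbf x_r-\mathbf y\rangle+\varphi(\mathbf x_{r+1})-\varphi(\mathbf y)\le\frac1r+\frac r4\|\mathbf y-\mathbf x_r\|^2-\frac{r+2}4\|\mathbf y-\mathbf x_{r+1}\|^2.$$

Sum over $r$. The distance terms add up to at most $\frac12-\frac14\sum_{r\le n}\|\mathbf y-\mathbf x_r\|^2$. Also $\varphi(\mathbf x_1)\le\varphi(\mathbf x_{n+1})$, since $\mathbf x_1$ minimizes $\varphi$ on $\mathcal W$.

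Let $\bar{\mathbf x}_k$ and $\bar\ell_k$ be the epoch averages of $\mathbf x_r$ and $\ell_r$ over $r\le n$. Dividing by $n$ and using Jensen's inequality,

$$\bar\ell_k-a_k(\mathbf y)+\varphi(\bar{\mathbf x}_k)-\varphi(\mathbf y)\le\frac{2+\ln n}n-\frac14\|\mathbf y-\bar{\mathbf x}_k\|^2.$$

Put $\mathbf e=\mathbf y_k-\mathbf y_{k-1}$. Then $\mathbf y-\mathbf c=\mathbf e-\mathbf Z_{k-1}$ and $\bar{\mathbf x}_k-\mathbf c=\mathbf e-\mathbf Z_k$, so

$$\varphi(\bar{\mathbf x}_k)-\varphi(\mathbf y)=\tfrac12\|\mathbf Z_k\|^2-\tfrac12\|\mathbf Z_{k-1}\|^2-\langle\mathbf e,\mathbf y-\bar{\mathbf x}_k\rangle.$$

The inner product is at most $\|\mathbf e\|^2+\frac14\|\mathbf y-\bar{\mathbf x}_k\|^2$. Summing over epochs yields

$$\sum_k\bar\ell_k+\tfrac12\|\mathbf Z_K\|^2\le\sum_ka_k(\mathbf y_k)+V+\frac{K(2+\ln n)}n.$$

Finally, $K\bar{\mathbf y}=\sum_k\bar{\mathbf x}_k+\mathbf Z_K$, and $R_i$ is convex and $1$-Lipschitz. Hence

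$$KR_i(\bar{\mathbf y})\le\sum_k\bar\ell_k+M+\|\mathbf Z_K\|\le\sum_k\bar\ell_k+M+\tfrac12+\tfrac12\|\mathbf Z_K\|^2.\qquad∎$$

### A.8 The Proof of Lemma 2

(a) Any two members of $\bar E$ lie in a common $E_k$, which proves the diameter bound. Put $c=\max_k\operatorname{st}(E_k)$, so that $\operatorname{diam}(\bar E)\le c$.

By averaging, some $E_k$ contains more than half of any given nonempty subset of $\bar E$. A greedy choice therefore covers $\bar E$ with at most $1+\log_2m$ of the sets, each meeting $\bar E$. Take their Steiner trees, and join each to the first by a path of length at most $c$.

(b) Assume $r=\operatorname{diam}(S)\ge1$, since otherwise there is nothing to prove. Traverse a minimum Steiner tree by a closed walk of length $2\operatorname{st}(S)$. Cut the walk into $\lceil2\operatorname{st}(S)/r\rceil$ pieces of length at most $r$.

Keep the pieces that meet $S$, and connect one member of $S$ in each to $o$ by a shortest path. The union has at most $4\operatorname{st}(S)+r\le5\operatorname{st}(S)$ edges and has radius at most $2r$ about $o$. Take its breadth-first tree.

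(c) Order $S$ so that each point is farthest from the set of its predecessors, and let $r_j$ be that distance for the $j$th point. The $r_j$ are nonincreasing, so the first $j$ points are pairwise at distance at least $r_j$. Moreover,

$$\operatorname{st}(S)\le\sum_{j\ge2}r_j\le(1+\ln m)\max_{j\ge2}\,(j-1)r_j.$$

Take $U$ to be the first $j$ points for a maximizing $j$. ∎

### A.9 The Proof of Lemma 3

A *script* specifies the owners, which directed edges carry a message in each round, and all bits sent by the server. There are at most $2^{mK+m^2T+mbT}$ scripts. A script determines every worker's progress at every time.

In the *scripted run*, workers use the truncated oracles and receive the scripted server bits. Messages are delivered only on the scripted edges, with a blank message if the sender is silent. By induction over time, the state of a worker with progress $\lambda$ is a function of $\boldsymbol\theta_1,\dots,\boldsymbol\theta_\lambda$ alone.

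Given these vectors, each $\boldsymbol\theta_k$ with $k>\lambda$ is uniform on the unit sphere of a subspace of dimension at least $d-K$. By spherical concentration, a query or output of that worker has $|\xi_k|>\zeta/3$ with probability at most $2e^{-(d-K)\zeta^2/18}$. The probability that this happens in any scripted run is at most

$$2^{mK+m^2T+mbT}\cdot m(QT+1)K\cdot2e^{-(d-K)\zeta^2/18}.$$

Since $\zeta^2=1/(64K^3)$, this is at most $1/2$ for polynomially large $d$.

Suppose it does not happen, and fix any owners. The truncated run equals the scripted run for its own script. Thus every query and output of worker $i$ has $|\xi_k|\le\zeta/3$ for all $k>\lambda_i$.

By the first progress rule, an omitted term $\psi_k$ owned by $i$ has $k\ge\lambda_i+2$. At the query it has $\xi_{k-1}-\xi_k-\zeta\le-\zeta/3$, so it contributes neither value nor gradient. All truncated answers are therefore true answers, and the two runs coincide. The claim about outputs is the case $k=K$. ∎
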